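# The reference panel that weak correlation requires: minimax estimation of heritability from summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the polygenic model with $m$ Gaussian predictors, Gaussian errors and iid effects of bounded kurtosis. Heritability is estimated from the signed correlation scores of $n$ subjects and an independent reference panel of $N$ subjects. Over all correlation matrices whose mean LD score is at most $L$, where $2\le L\le m$, the minimax mean squared error is shown to be of order
$$\min\{1,\ m/n^2+L/m+\sqrt L/N\}.$$
Consequently, when $n/\sqrt m\to\infty$, an estimator that is consistent under weak correlation alone exists if and only if $\liminf N/\sqrt m>0$. The lower bound comes from a factor model with nearly Gaussian loadings. It is attained by a filtered version of GWASH that does not need to know $L$.

## 1 Introduction

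Motivation:

- Azriel, Davenport and Schwartzman (2025) show that the expected and the conditional heritability, or fraction of variance explained (FVE), agree asymptotically under two conditions. These are weak correlation, $\operatorname{tr}(\Sigma^2)/m^2\to0$, and distributed effects.
- Their consistency theorems for GWASH (Schwartzman et al., 2019) and LDSC regression (Bulik-Sullivan et al., 2015) ask for more. For GWASH they take a panel as large as the study, and assume in particular that $\operatorname{tr}(\Sigma^2)/m$ converges and $\operatorname{tr}(\Sigma^4)/m^2\to0$.
- Their necessity results for estimation concern particular estimators. This leaves open whether weak correlation suffices for some other estimator, and with what panel.

Earlier work:

- Xue and Zhao (2023) analyze LDSC with a finite panel and fixed effects, assuming that $\Sigma$ has bounded eigenvalues and known blocks of bounded size. Zhou (2017) estimates the LD terms of a moment estimator from a small subsample.
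- Li, Cai and Li (2022) give the closest lower bounds. They use the same two sources of data, but estimate a sparse coefficient vector under bounded eigenvalues.
- The rate $m/n^2$ is familiar from individual-level data (Dicker, 2014; Verzelen and Gassiat, 2018). Verzelen and Gassiat (2018) and Kong and Valiant (2018) prove impossibility results for unknown $\Sigma$, but for worst-case fixed effects. Here the effects are iid and unrelated to $\Sigma$.

Summary of contributions, all for Gaussian predictors and errors and effects of bounded kurtosis:

- A lower bound for every function of the scores and the panel. This covers every weighting of LDSC or GWASH computed from them. The new term is $\sqrt L/N$, and no increase in $n$ removes it.
- An estimator that matches the bound for all $m,n,N$ and $2\le L\le m$, with no logarithmic loss and no other assumption on $\Sigma$.
- A necessary and sufficient condition on the panel size for consistency under weak correlation.

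## 2 Model and risk definitions

Let
$$y=X\beta+\varepsilon. \tag{1}$$
The $n$ rows of $X$ are iid $N(0,\Sigma)$, where $\Sigma$ is an unknown, possibly singular, $m\times m$ correlation matrix and $m\ge2$. The errors are iid $N(0,1-h^2)$. The effects are iid with mean zero, variance $h^2/m$, and $\mathrm E\beta_j^4\le\kappa h^4/m^2$. The panel $Z$ has $N\ge1$ iid $N(0,\Sigma)$ rows, and $X,\beta,\varepsilon,Z$ are independent.

The data are $Z$ and the vector of correlation scores
$$u=X^\top y/|y|,$$
with $u=0$ if $y=0$. Thus the outcome is standardized in the sample and the predictors in the population.

The mean LD score is $\mu_2=\operatorname{tr}(\Sigma^2)/m\in[1,m]$, and weak correlation means $\mu_2/m\to0$. Let $\mathcal C(L)$ be the set of correlation matrices with $\mu_2\le L$. For Gaussian effects, define
$$\mathcal R(m,n,N,L)=\inf_{\hat h^2(u,Z)}\ \sup_{\Sigma\in\mathcal C(L),\ h^2\in[0,1]}\mathrm E(\hat h^2-h^2)^2 .$$

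**Theorem 1.** *Assume model (1).*

1. *There is an estimator $\hat h^2(u,Z)$ such that, for every $\Sigma$ and $h^2$,*
$$\mathrm E(\hat h^2-h^2)^2\le C_\kappa\Big(\frac m{n^2}+\frac{\mu_2}m+\frac{\sqrt{\mu_2}}N\Big),$$
*where $C_\kappa$ depends only on $\kappa$.*
2. *There is an absolute constant $c>0$ such that, for all $n,N\ge1$ and $2\le L\le m$,*
$$\mathcal R(m,n,N,L)\ge c\min\Big\{1,\ \frac m{n^2}+\frac Lm+\frac{\sqrt L}N\Big\}.$$

**Corollary 1.** *In model (1) with fixed $\kappa\ge3$, let $m\to\infty$ and $n/\sqrt m\to\infty$. There is an estimator that is consistent for every $h^2$ and every weakly correlated sequence $\Sigma_m$ iff $\liminf N/\sqrt m>0$.*

The middle term of the risk is the weak correlation condition itself. The last term says that a worst-case consistent estimator needs $N/\sqrt L\to\infty$. It also shows that a panel of size $m/\sqrt L$ already gives the same rate as an arbitrarily large one.

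Below, $\lesssim$ hides absolute constants, which in Section 4 may depend on $\kappa$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Two standard facts are used throughout. If $\xi$ has iid standardized entries with fourth moment at most $\kappa$, then
$$\operatorname{Var}(\xi^\top H\xi)\le(\kappa+2)\|H\|_F^2 . \tag{2}$$
For positive definite $C_1,C_2$ (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1),
$$\mathrm{TV}\{N(0,C_1),N(0,C_2)\}\le\tfrac32\|C_1^{-1/2}(C_2-C_1)C_1^{-1/2}\|_F . \tag{3}$$
By (2), $\mathrm E(\beta^\top\Sigma\beta-h^2)^2\le(\kappa+2)\mu_2/m$. So Corollary 1 applies equally to the conditional heritability $\beta^\top\Sigma\beta$.

**Lemma 1.** *Given $\beta$, suppose $s^2=\beta^\top\Sigma\beta+1-h^2>0$, and let $v=\Sigma\beta/s$. Then $u=\chi_nv+z_0$, where $\chi_n^2$ is chi-square with $n$ degrees of freedom and $z_0\sim N(0,\Sigma-vv^\top)$ is independent of it.*

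*Proof.* We have $y\sim N(0,s^2I)$. Given $y$, the rows of $X$ are independent $N(y_iv/s,\Sigma-vv^\top)$. Take $\chi_n=|y|/s$. $\square$

## 3 FVE estimators

GWASH compares $|u|^2$ with its expectation, so a few large eigenvalues of $\Sigma$ can dominate it. The estimator below uses the panel to damp those directions first.

Suppose for now that some $L\in[2,m]$ with $\mu_2\le L$ is known. Put
$$q=\min\{\lfloor N/5\rfloor,\lfloor m/\sqrt L\rfloor\},\qquad k=q/\sqrt L .$$
If $k<1$, output $0$. Otherwise take disjoint blocks $Z_0,\dots,Z_4$ of $q$ rows each, and set
$$S_a=Z_a^\top Z_a/q,\qquad K_a=Z_aZ_a^\top/q,\qquad \hat\tau=\lambda_{\min}(K_0).$$
For $\rho>0$, define
$$M_a=I-\tfrac1qZ_a^\top\{K_a+(\rho-\hat\tau)I\}^{-1}Z_a\quad(a=1,2),\qquad P=M_1M_2,$$
$$\mathcal D(\rho)=\operatorname{tr}(PS_3S_4),\qquad
\hat h^2(\rho)=\frac mn\,\frac{u^\top Pu-\operatorname{tr}(PS_3)}{\mathcal D(\rho)}. \tag{4}$$
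The estimate is truncated to $[0,1]$, and undefined quantities are set to $0$.

Only two values of $\rho$ are needed. With $c_*=10^{-6}$, let
$$\rho_0^2=\frac{m}{c_*k},\qquad \rho_1^2=\frac{m\sqrt L}{c_*k}.$$
The estimator $\hat h^2_L$ is $\hat h^2(\rho_1)$ if $\mathcal D(\rho_1)\ge m\sqrt L/100$, and $\hat h^2(\rho_0)$ otherwise.

When $L$ is unknown, form two sample covariance matrices $S,S'$ from disjoint sets of $\lfloor N/4\rfloor$ rows. Let $\hat L$ be $2\operatorname{tr}(SS')/m$ truncated to $[2,m]$, and compute $\hat h^2_{\hat L}$ from the remaining rows. If $N<4$, output $0$. This is the estimator of Theorem 1.

With $P=I$, (4) is a split-sample GWASH. Each $M_a$ is a ridge residual operator whose penalty $\rho-\hat\tau$ may be negative. The idea that small eigenvalues act as an implicit ridge, which a negative penalty can cancel, is due to Kobak, Lomond and Sanchez (2020) and Tsigler and Bartlett (2023). The latter also use the splitting of the spectrum that appears below. Estimating polynomials in $\Sigma$ from independent samples is as in Kong and Valiant (2018).

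## 4 Consistency of the estimator

Assume $\mu_2\le L$ and $k\ge1$. Then
$$L/m\le1/k\lesssim L/m+\sqrt L/N .$$
Work in an eigenbasis of $\Sigma$, with $\Lambda=\operatorname{diag}(\lambda_i)$, and let
$$f_i=\frac\rho{\lambda_i+\rho},\qquad a_i=\frac{\lambda_if_i^2}\rho,\qquad T=T(\rho)=\sum_i\lambda_i^2f_i^2 .$$
Note that $\lambda_if_i\le\rho$, that $T$ increases with $\rho$, and that $T\le Lm$. By Cauchy–Schwarz,
$$m=\sum_i\lambda_if_i(1+\lambda_i/\rho)\le\sqrt T\,(\sqrt m+\sqrt{Lm}/\rho).$$
Hence $T\ge m/4$ whenever $\rho^2\ge m/k$.

Call $\rho$ *admissible* if
$$m/k\le\rho^2\le Lm/(c_*q)\qquad\text{and}\qquad T(\rho)\le c_*q\rho^2 .$$
Write $Z_1=G\Lambda^{1/2}$, where the columns $g_i$ of $G$ are iid $N(0,I_q)$.

**Lemma 2.** *Let $\rho$ be admissible. There are events $\mathcal E_0$ and $\mathcal E_1$, determined by $Z_0$ and $Z_1$ respectively and failing with probability $\lesssim1/q$, with the following property. Conditionally on any $Z_0$ in $\mathcal E_0$, the matrix $M=M_1\mathbf 1_{\mathcal E_1}$ satisfies:*

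1. *Its law is invariant under conjugation by diagonal sign matrices.*
2. *$0\le M_{ii}\le8f_i$. On $\mathcal E_1$, $M_{ii}\ge f_i/4$ whenever $|g_i|^2\le2q$.*
3. *$\mathrm EM_{ij}^2\lesssim a_ia_j/q$ for $i\ne j$.*

*Proof.* Let $t=\rho/80$. Call $i$ small if $\lambda_i\le t$, and large otherwise. Admissibility implies that there are at most $4T/t^2\le q/16$ large indices, and that $\sum_{\rm small}\lambda_i^2\le4T\le qt^2/16$.

Put $\tau=\sum_{\rm small}\lambda_i/q$, and let $\mathcal E_1$ be the event that
$$\Big\|\frac1q\sum_{\rm small}\lambda_ig_ig_i^\top-\tau I\Big\|\le18t,\qquad
\max_{\rm small}\frac{\lambda_i|g_i|^2}q\le2t,\qquad
\frac{G_{\rm large}^\top G_{\rm large}}q\succeq\frac I4 .$$

For the first condition, use the inequality of Laurent and Massart (2000). For iid standard normals $\xi_i$ and weights in $[0,t]$,
$$\mathrm P\Big\{\Big|\sum\lambda_i(\xi_i^2-1)\Big|>2\big(x\textstyle\sum\lambda_i^2\big)^{1/2}+2tx\Big\}\le2e^{-x}.$$
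Taking $x=4q$ and a $1/4$-net of the sphere of size at most $9^q$ gives failure probability at most $2e^{-q}$.

For the second condition, the fourth central moment gives $\mathrm P(|g_i|^2/q>x)\lesssim q^{-2}x^{-2}$ for $x\ge2$. A union bound with $x=2t/\lambda_i$ gives $O(1/q)$.

The third fails with probability at most $e^{-q/32}$. Indeed, a $q\times r$ standard Gaussian matrix has $\mathrm P(s_{\min}<\sqrt q-\sqrt r-x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001).

Let $\mathcal E_0$ be the same event for $Z_0$. The large indices add to $K_0$ a positive semidefinite matrix of rank less than $q$. So $|\hat\tau-\tau|\le18t$ on $\mathcal E_0$.

For a set of indices $J$, put
$$A_J=K_1+(\rho-\hat\tau)I-\frac1q\sum_{i\in J}\lambda_ig_ig_i^\top .$$
On the two events, $A_J\succeq(\rho-40t)I=\rho I/2$ if $J$ contains at most two small indices. Woodbury's identity then gives
$$M_{JJ}=(I+\Lambda_J^{1/2}Q\Lambda_J^{1/2})^{-1},\qquad Q=G_J^\top A_J^{-1}G_J/q .$$

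Taking $J=\{i\}$ gives $0<M_{ii}\le1$ and the lower bound in Part 2. For small $i$, also $1\le2f_i$. If $J$ is the set of large indices, then $A_J\preceq2\rho I$ and $Q\succeq I/(8\rho)$. So $M_{ii}\le8f_i$ for large $i$.

For $J=\{i,j\}$,
$$|M_{ij}|=\sqrt{\lambda_i\lambda_j}\,|Q_{12}|\det M_{JJ}\le64\sqrt{\lambda_i\lambda_j}\,f_if_j|Q_{12}| .$$
Since $A_J$ is independent of $(g_i,g_j)$, we have $\mathrm E[Q_{12}^2\mathbf 1\{A_J\succeq\rho I/2\}]\le4/(q\rho^2)$. This proves Part 3.

Part 1 holds because changing the sign of any $g_i$ preserves $K_1$ and $\mathcal E_1$. $\square$

**Lemma 3.** *If $\rho$ is admissible, then $T/100\le\mathcal D(\rho)\le100T$ with probability $1-O(1/k)$, and*
$$\mathrm E\{\hat h^2(\rho)-h^2\}^2\lesssim\Delta^2+m/n^2,\qquad\text{where }\Delta^2=\rho^2/T+1/k .$$

*Proof.* The loss is at most $1$, so events of probability $O(1/k+1/n)$ may be discarded; note that $2/n\le m/n^2+1/m$. Condition on $Z_0\in\mathcal E_0$, and replace $M_1$ and $M_2$ by their truncated versions from Lemma 2. These are independent.

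*The filter.* By sign invariance, distinct entries of a row of $M_1$ are orthogonal in $L^2$. Since $\sum_ja_j^2\le T/\rho^2$,
$$\mathrm EP_{il}^2=\sum_j\mathrm E(M_1)_{ij}^2\,\mathrm E(M_2)_{jl}^2\lesssim\mathbf 1_{\{i=l\}}f_i^4+\frac{a_ia_l}q\Big(f_i^2+f_l^2+\frac T{q\rho^2}\Big).$$
The last bracket is at most $3$. From $\lambda_if_i\le\rho$ and Cauchy–Schwarz,
$$\sum\lambda_ia_i=\frac T\rho,\quad\sum\lambda_i^2a_i\le\sqrt{LmT},\quad\sum\lambda_i^3a_i\le\rho Lm,\quad\sum\lambda_i^2a_if_i^2\le T .$$
Let $\mathcal N_{bc}=\mathrm E\|\Sigma^{b/2}P\Sigma^{c/2}\|_F^2$, which is symmetric in $b,c$. Using $Lm/q^2=m/k^2$, $T\ge m/4$ and admissibility,
$$\begin{aligned}
\mathcal N_{11}&\lesssim T+T^2/(q\rho^2)\lesssim T,\\
\mathcal N_{12}&\lesssim\rho T+T\sqrt{LmT}/(q\rho)\lesssim T^{3/2}\Delta,\\
\mathcal N_{22}&\lesssim\rho^2T+T\sqrt{LmT}/q+LmT^2/(q\rho)^2\lesssim T^2\Delta^2,\\
\mathcal N_{13}&\lesssim\rho^2T+LmT/q\lesssim qT^2/k^2 .
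\end{aligned}\tag{5}$$

*The denominator.* Let
$$\mathcal T=\operatorname{tr}(P\Sigma^2)=\sum_{i,j}\lambda_i^2(M_1)_{ij}(M_2)_{ij}.$$
The terms with $i=j$ sum to at most $64T$. They sum to at least $T/32$ with probability $1-O(1/q)$. To see this, note that $\mathrm P(|g_i|^2>2q)\le2/q$, and apply Markov's inequality to the sum of $\lambda_i^2f_i^2$ over indices where this happens in either block.

By sign invariance, the other terms are orthogonal across unordered pairs. Their sum has second moment
$$\lesssim q^{-2}\sum_i\lambda_i^4a_i^2\sum_ja_j^2\le LmT/q^2\lesssim T^2/k^2 .$$
Thus $T/64\le\mathcal T\le65T$ with probability $1-O(1/k)$.

With $E_a=S_a-\Sigma$,
$$\mathcal D-\mathcal T=\operatorname{tr}(\Sigma PE_3)+\operatorname{tr}(P\Sigma E_4)+\operatorname{tr}(PE_3E_4).$$
By (2), $\mathrm E\{\operatorname{tr}(HE_a)\}^2\lesssim\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2/q$ for fixed $H$. Also, for fixed $P$ and $z\sim N(0,\Sigma)$,
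$$q\,\mathrm E\|\Sigma^{1/2}PE_3\Sigma^{1/2}\|_F^2\le\mathrm E\big[|\Sigma^{1/2}Pz|^2|\Sigma^{1/2}z|^2\big]\le3\|\Sigma^{1/2}P\Sigma^{1/2}\|_F^2\operatorname{tr}(\Sigma^2).$$
Therefore
$$\mathrm E(\mathcal D-\mathcal T)^2\lesssim\mathcal N_{13}/q+\mathcal N_{11}\operatorname{tr}(\Sigma^2)/q^2 . \tag{6}$$
By (5), this is $\lesssim T^2/k^2$, which proves the claim about $\mathcal D$.

*The numerator.* In Lemma 1, take an independent $\zeta\sim N(0,1)$ and put $z=z_0+\zeta v$. Then $z\sim N(0,\Sigma)$ given $\beta$, and
$$u=z+\Theta\Sigma\beta,\qquad\Theta=(\chi_n-\zeta)/s .$$
We have $\mathrm E(s^2-1)^2\lesssim L/m$ and $\mathrm E(\chi_n-\zeta-\sqrt n)^2\le3$. So we may restrict to the event
$$\mathcal F=\{|s^2-1|\le1/2,\ |\chi_n-\zeta|\le2\sqrt n\}.$$
On it $\Theta^2\le8n$, and $\mathrm E[(\Theta^2/n-1)^2\mathbf 1_{\mathcal F}]\lesssim L/m+1/n$. Now
$$\begin{aligned}
\frac mn\{u^\top Pu-\operatorname{tr}(PS_3)\}-h^2\mathcal T
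={}&\frac{\Theta^2}n(m\beta^\top\Sigma P\Sigma\beta-h^2\mathcal T)+\Big(\frac{\Theta^2}n-1\Big)h^2\mathcal T\\
&+\frac mn\Theta z^\top(P+P^\top)\Sigma\beta+\frac mn\{z^\top Pz-\operatorname{tr}(PS_3)\}.
\end{aligned}$$
By (2), its second moment on $\mathcal F\cap\{|\mathcal T|\le65T\}$ is
$$\lesssim\mathcal N_{22}+T^2\Big(\frac Lm+\frac1n\Big)+\frac mn\mathcal N_{12}+\frac{m^2}{n^2}\mathcal N_{11}\lesssim T^2\Big(\Delta^2+\frac m{n^2}\Big).$$
Combine this with (6) and $\mathcal D\ge T/100$. $\square$

*Proof of Part 1 of Theorem 1.* First take $L$ known. If $k<1$ the claimed bound is trivial, so let $k\ge1$.

The value $\rho_1$ is always admissible. The value $\rho_0$ is admissible if $T(\rho_1)\le m\sqrt L=c_*q\rho_0^2$. Moreover, $\rho_0^2/T(\rho_0)\lesssim1/k$ always. Lemma 3 leaves three cases.

- If $T(\rho_1)>m\sqrt L$, then $\rho_1$ is selected with probability $1-O(1/k)$, and $\rho_1^2/T(\rho_1)\lesssim1/k$.
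- If $T(\rho_1)<10^{-4}m\sqrt L$, then $\rho_0$ is admissible and is selected with probability $1-O(1/k)$.
- Otherwise both values are admissible with $\Delta^2\lesssim1/k$, and the loss is at most the sum of the two losses.

In every case the risk of $\hat h_L^2$ is $\lesssim m/n^2+1/k\lesssim m/n^2+L/m+\sqrt L/N$.

For unknown $L$, the calculation (6) with $P=I$ gives $\operatorname{Var}\operatorname{tr}(SS')\lesssim\{\operatorname{tr}(\Sigma^2)\}^2/N$. Hence $\mu_2\le\hat L\le4\mu_2$ with probability $1-O(1/N)$. Condition on $\hat L$ and apply the bound for known $L$. $\square$

## 5 A lower bound for all estimators

The symbols introduced in Sections 3 and 4 are now free for reuse.

The example has $k$ latent factors. Informally, each coordinate of $\Sigma\beta$ has a factor part and an individual part, with variances in the ratio $L:1$ up to constants.

- The factor part has only $k$ degrees of freedom, so it carries information of order $k$ about the scale of $\beta$.
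- The individual part has $m$ degrees of freedom, but nearly Gaussian loadings mask it. Separating the two parts with the panel yields information of order $N^2/(Lk)$.

The two amounts balance at $k=N/\sqrt L$. The next result makes this precise.

**Proposition 1.** *There is an absolute constant $c_1>0$ with the following property. Let $L\ge2$, let $k$ be an integer with $9\le k\le c_1m/L$, and let $N\le k\sqrt L$. Then there is a random positive definite correlation matrix $\Sigma$ with*
$$\mathrm E\mu_2\le L,\qquad \mathrm P(\mu_2>L)\le1/32, \tag{7}$$
*such that, for an independent $b\sim N(0,I_m)$ and all $\gamma,\gamma'>0$,*
$$\mathrm{TV}\{(\gamma\Sigma b,Z),(\gamma'\Sigma b,Z)\}\lesssim\sqrt{kL/m}+\sqrt k\,|\log(\gamma/\gamma')| .$$
*Both laws are averaged over $\Sigma$.*

*Proof.* **Step 1: the example.** Put
$$K=\lceil4\sqrt{mk/L}\,\rceil,\qquad\alpha=\frac1{2K},\qquad\eta=\alpha k,\qquad\lambda=\alpha m .$$
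Then $L/100\le\alpha^2mk\le L/64$ and $\eta\le\sqrt{kL/m}$. For small $c_1$, also $K\ge100k$ and $\lambda\ge1$.

Let $\omega_1,\dots,\omega_m$ be iid, each consisting of the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt K$ in $\mathbb R^K$. They have identity covariance and density proportional to $(1-|\omega|^2/K)_+^{(K-k-2)/2}$. Let $W$ have rows $\sqrt\alpha\,\omega_j^\top$, and set
$$\Sigma=WW^\top+D,\qquad D=\operatorname{diag}(d_j),\qquad d_j=1-\alpha|\omega_j|^2\in[\tfrac12,1].$$
This is a correlation matrix, and $\mathrm E(\mu_2-1)=(m-1)\alpha^2k\le L/64$. Markov's inequality gives (7).

Column $j$ of the panel can be written as
$$Z_{\cdot j}=\sqrt\alpha F\omega_j+\sqrt{d_j}\,e_j,$$
where $F\in\mathbb R^{N\times k}$ and the $e_j\in\mathbb R^N$ have independent standard normal entries.

Let $\bar d=1-\eta$ and $R=W^\top W+2\bar dI$. Moment orders $p$ below are at most $100$. Since $|\omega_j|^2/K$ is $\mathrm{Beta}(k/2,(K-k)/2)$,
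$$\big\||\omega_j|^2\big\|_p\lesssim k,\qquad\Big\|\frac K{K-|\omega_j|^2}\Big\|_p\lesssim1,\qquad\mathrm E\big[(|\omega_j|^2-k)^2|\omega_j|^2\big]\lesssim k^2. \tag{8}$$

The $\omega_j$ are isotropic and sub-Gaussian with an absolute constant. For such rows and small $k/m$, we have $\|W^\top W/\lambda-I\|\le1/2$ with probability at least $1-2e^{-cm}$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). Since $I\preceq R\preceq(m+2)I$ always,
$$\big\|\,\|R\|\,\big\|_p\lesssim\lambda,\qquad\big\|\,\|R^{-1}\|\,\big\|_p\lesssim1/\lambda . \tag{9}$$

**Step 2: separating the two parts.** Given $W$, we have $\Sigma b\sim N(0,\Sigma^2)$. Compare it with
$$\xi=r+WG,\qquad r=Db,\qquad G=R^{1/2}g,$$
where $g\sim N(0,I_k)$ is independent of everything else. Given $W$, the covariance of $\xi$ is $C=D^2+WRW^\top$, and
$$\Sigma^2-C=(D-\bar dI)WW^\top+WW^\top(D-\bar dI).$$
We have $\|C^{-1/2}\|\le2$ and $\|C^{-1/2}WR^{1/2}\|\le1$. So (3), (8) and (9) give
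$$\mathrm{TV}\{(\Sigma b,Z),(\xi,Z)\}\le6\,\mathrm E\big[\|R^{-1}\|^{1/2}\|(D-\bar dI)W\|_F\big]\lesssim(m\alpha^3k^2/\lambda)^{1/2}=\eta .$$

It therefore suffices to prove that
$$|\mathrm E\,\xi^\top\nabla_\xi\psi(\xi,Z)|\lesssim\sqrt k \tag{10}$$
for every smooth, compactly supported $\psi$ with $|\psi|\le1$. Indeed, (10) applied to $\psi(\gamma\,\cdot,\cdot)$ bounds the derivative of $\mathrm E\psi(\gamma\xi,Z)$ with respect to $\log\gamma$.

**Step 3: coordinates.** For orthogonal $O$, the map $(W,G,F)\mapsto(WO,O^\top G,FO)$ preserves the joint law and leaves $(\xi,Z)$ unchanged. We may thus condition on $G$ pointing along the first axis. This does not alter the law of any rotation-invariant quantity.

Write $W=(\sqrt\alpha\,w,W_2)$, $F=(f,F_2)$ and $A=\sqrt\alpha|G|$. Then
$$\xi=r+Aw .$$
Block inversion gives
$$\nu:=1/(R^{-1})_{11}=2\bar d+\alpha w^\top\Pi w,\qquad\Pi=I-W_2(W_2^\top W_2+2\bar dI)^{-1}W_2^\top .$$
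Here $0\preceq\Pi\preceq I$, and $\det R/\nu$ depends only on $W_2$. The variable
$$Y=G^\top R^{-1}G=A^2/(\alpha\nu)$$
is $\chi^2_k$ and independent of $W$. By (9),
$$\mathrm EA^{-4}\lesssim(\alpha\lambda k)^{-2}\lesssim L^{-2}. \tag{11}$$

Given $(W_2,F_2)$, the density of $(w,A,r,f,Z)$ is
$$\pi\propto\pi_0\,e^{-|f|^2/2}\prod_jq_j,$$
where $q_j$ is the $N(\sqrt\alpha F\omega_j,d_jI)$ density of $Z_{\cdot j}$. The factor $\pi_0\propto A^{k-1}e^{-U}$ is the density of $(w,A,r)$, with
$$U=\frac{|w|^2}2+\sum_j\phi_j(w_j)+\Phi(w),\qquad\Phi=\frac12\log\nu+\frac{A^2}{2\alpha\nu},$$
$$\phi_j=-\frac{K-k-2}2\log\Big(1-\frac{|\omega_j|^2}K\Big)-\frac{w_j^2}2+\log d_j+\frac{r_j^2}{2d_j^2}.$$

Let $\partial_j$ denote the derivative in $w_j$ with the other coordinates, including $r$ and $Z$, held fixed. Note that $\partial_jd_j=-2\alpha w_j$. The density vanishes to order more than $400$ at the ends of the range of each $w_j$, and to order $k-1\ge8$ at $A=0$. So the integrations by parts below have no boundary terms.

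**Step 4: an identity for the derivative.** Since $w^\top\nabla_\xi\psi=\partial_A\psi$, integration by parts in $A$ gives
$$\mathrm E[Aw^\top\nabla_\xi\psi]=\mathrm E[\psi(Y-k)],\qquad
\mathrm E[A^{-1}w^\top\nabla_\xi\psi]=\mathrm E[\psi A^{-2}(Y-k+2)].$$

Next, $\partial_j\psi=A\,\partial_{\xi_j}\psi$. Stein's identity for $r_j\sim N(0,d_j^2)$, followed by two integrations by parts in $w_j$, gives
$$\mathrm E[r^\top\nabla_\xi\psi]=\sum_j\mathrm E[d_j^2\partial_{\xi_j}^2\psi]=\mathrm E\Big[\psi A^{-2}\sum_j\frac{\partial_j^2(d_j^2\pi)}\pi\Big].$$

Finally,
$$\mathrm E\Big[\psi A^{-2}\frac{\operatorname{div}_w(w\pi)}\pi\Big]=-\mathrm E[A^{-1}w^\top\nabla_\xi\psi],\qquad
\mathrm E\Big[\psi A^{-2}\frac{\operatorname{div}_f(f\pi)}\pi\Big]=0,$$
the latter because $\psi$ does not depend on $f$. Combining these identities,
$$\mathrm E[\xi^\top\nabla_\xi\psi]=\mathrm E\big[\psi\{Y-k+A^{-2}(Y-k+2+\Xi)\}\big], \tag{12}$$
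where
$$\Xi=\frac{\sum_j\partial_j^2(d_j^2\pi)+\operatorname{div}_w(w\pi)+\operatorname{div}_f(f\pi)}\pi .$$
By (11), (12) and Cauchy–Schwarz, (10) follows once we show that $\mathrm E\Xi^2\lesssim L^2k$.

**Step 5: cancellation.** The two divergences in $\Xi$ cancel the leading terms of the first sum. To see this, define
$$V_j=\frac{\partial_j(d_j^2\pi_0)}{\pi_0}+w_j=-4\alpha d_jw_j+(1-d_j^2)w_j-d_j^2(\phi_j'+\partial_j\Phi),$$
$$S_j=\frac{\partial_jq_j}{q_j}=\sqrt{\frac\alpha{d_j}}\,f^\top e_j+\frac{\alpha w_j}{d_j}(N-|e_j|^2).$$
Direct differentiation gives
$$\frac{\sum_j\partial_j^2(d_j^2\pi)+\operatorname{div}_w(w\pi)}\pi=\frac{\operatorname{div}_w(V\pi_0)}{\pi_0}+\sum_j\Big\{(2V_j-w_j)S_j+d_j^2\frac{\partial_j^2q_j}{q_j}\Big\},$$
$$\frac{\operatorname{div}_f(f\pi)}\pi=N-|f|^2+\sum_jw_j\sqrt{\frac\alpha{d_j}}\,f^\top e_j .$$
Hence
$$\Xi=\frac{\operatorname{div}_w(V\pi_0)}{\pi_0}+(N-|f|^2)+\sum_jJ_j, \tag{13}$$
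with
$$J_j=2V_jS_j-\frac{\alpha w_j^2}{d_j}(N-|e_j|^2)+d_j^2\frac{\partial_j^2q_j}{q_j}.$$

**Step 6: moments.** In the coordinates before rotation,
$$w_j=\frac{\omega_j^\top R^{1/2}g}{|R^{1/2}g|},\qquad
\partial_j\Phi=(1-Y)\frac{\alpha(\Pi w)_j}\nu=(1-Y)\,\alpha\,\frac{\omega_j^\top R^{-1/2}g}{|R^{1/2}g|}.$$
For fixed $x$, $\|x^\top g/|g|\|_p\lesssim|x|/\sqrt k$. Together with (8), (9) and Hölder's inequality, this gives
$$\|w_j\|_{16}\lesssim1,\qquad\|\partial_j\Phi\|_4\lesssim k\alpha/\lambda\le\eta .$$
Also,
$$\nabla^2\Phi=(1-Y)\frac{\alpha\Pi}\nu+(4Y-2)\frac{\alpha^2\Pi ww^\top\Pi}{\nu^2}.$$
Since $\alpha|\Pi w|^2\le\nu$, we get $\|\nabla^2\Phi\|\lesssim(1+Y)\alpha\|R^{-1}\|$, which has $L^4$ norm $\lesssim\eta$.

With $b_j=r_j/d_j$, and using $\alpha w_j^2\le1/2$,
$$\phi_j'=w_j\frac{|\omega_j|^2-k-2}{K-|\omega_j|^2}+\frac{2\alpha w_j(b_j^2-1)}{d_j},$$
$$|\phi_j''|\lesssim\frac{|\omega_j|^2+k}{K-|\omega_j|^2}+\frac{Kw_j^2}{(K-|\omega_j|^2)^2}+\alpha(1+b_j^2).$$
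By (8), both have $L^4$ norm $\lesssim\eta$. Since $1-d_j^2\le2\alpha|\omega_j|^2$, it follows that $\|V_j\|_4\lesssim\eta$. Likewise, $\nabla V$ equals $-D^2\nabla^2\Phi$ plus a diagonal matrix whose entries have $L^2$ norm $\lesssim\eta$. So $\mathrm E\|\nabla V\|_F^2\lesssim m\eta^2$.

Two integrations by parts give the standard Bochner identity
$$\mathrm E\Big(\frac{\operatorname{div}_w(V\pi_0)}{\pi_0}\Big)^2=\mathrm E\big[V^\top(\nabla_w^2U)V+\operatorname{tr}\{(\nabla V)^2\}\big].$$
Its right side is at most
$$\sum_j\mathrm E\big[(1+|\phi_j''|+\|\nabla^2\Phi\|)V_j^2\big]+\mathrm E\|\nabla V\|_F^2\lesssim m\eta^2 .$$

Given $(W,A,r,F)$, the $J_j$ are independent. They have mean zero because $q_j$ integrates to one for every $w_j$. We have $\partial_j^2q_j/q_j=S_j^2+\partial_jS_j$, and $\alpha w_j^2\le1/2\le d_j$ gives
$$|S_j|\lesssim\sqrt\alpha\,\big(|f^\top e_j|+|N-|e_j|^2|\big),\qquad|\partial_jS_j|\lesssim\alpha(N+|f|^2+|e_j|^2).$$
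Thus $\mathrm EJ_j^2\lesssim\eta^2\alpha N+\alpha^2N^2$.

By (13),
$$\mathrm E\Xi^2\lesssim m\eta^2(1+\alpha N)+N+m\alpha^2N^2\lesssim Lk(1+\alpha N)+N+\frac{LN^2}k\lesssim L^2k,$$
because $N\le k\sqrt L$ and $\alpha N\le\eta\sqrt L\le\sqrt L$. This proves (10). $\square$

It remains to pass from $\Sigma b$ to the observed scores. Take Gaussian effects $\beta=hb/\sqrt m$, and parametrize by $\theta=(1-h^2)/h^2$.

**Lemma 4.** *Let $\Sigma$ be a random positive definite correlation matrix satisfying (7). Let $\mathbb P_\theta$ be the law of*
$$\Big(\frac{\chi_n\Sigma b}{\sqrt{m(1+\theta)}}+z,\ Z\Big),$$
*where $z\sim N(0,\Sigma)$ and $\chi_n,b,z,Z$ are independent given $\Sigma$. Suppose that $50\sqrt{L/m}\le\delta\le1$, and that $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+2\delta})\le1/2$ for all $\theta\in[100,101]$. Then $\mathcal R(m,n,N,L)\gtrsim\delta^2$.*

*Proof.* Under two hypotheses, draw $\theta$ uniformly from $[100,100+\delta]$ or from $[100+2\delta,100+3\delta]$, independently of $(\Sigma,b)$.

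Let $Q=b^\top\Sigma b/m$, so that $\mathrm EQ=1$ and $\mathrm E(Q-1)^2\le2L/m$. In Lemma 1,
$$v=\frac{\Sigma b}{\sqrt{m(Q+\theta)}},\qquad v^\top\Sigma^{-1}v\le\frac Q{100}.$$
By (3), replacing $z_0$ by $z$ costs at most $0.015$ in total variation.

After that replacement, $\theta$ enters only through $Q+\theta$. Replacing this by $1+\theta$ shifts a uniform variable by $Q-1$, at a cost of at most $\mathrm E|Q-1|/\delta\le\sqrt2/50$.

The two laws of $(u,Z)$ are therefore within $0.6$ of each other. For any test, the probabilities of erring while $\Sigma\in\mathcal C(L)$ sum to at least $0.4-1/16>1/3$. The two ranges of $h^2=1/(1+\theta)$ are at least $\delta/104^2$ apart. Apply this to the test that picks the range nearest to the estimate. $\square$

*Proof of Part 2 of Theorem 1.* It suffices to treat each term separately.

*The term $L/m$.* Let $\Sigma$ consist of $B\le3m/L$ diagonal blocks of ones, each of size at most $L$. Then $\Sigma\in\mathcal C(L)$. Dividing $y$ by $\sqrt{1-h^2}$ does not change $u$. After this division, $h^2$ enters only through the $B$ block sums of $\beta/\sqrt{1-h^2}$, which are independent normals with variances proportional to $1/\theta$. By (3), the laws at $\theta=1$ and $\theta=1+1/(3\sqrt B)$ are within $1/2$. Hence $\mathcal R\gtrsim1/B\gtrsim L/m$.

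*The term $m/n^2$.* Let $\delta=\min\{1,\sqrt m/n\}$. If $\delta<50\sqrt{L/m}$, the previous bound gives $\mathcal R\gtrsim\delta^2$. Otherwise take $\Sigma=I$. Given $\chi_n$, the first component of $\mathbb P_\theta$ is centered normal with covariance $[1+\chi_n^2/\{m(1+\theta)\}]I$. By (3),
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+2\delta})\le\frac{3\delta n}{101^2\sqrt m}\le\frac12 .$$
Lemma 4 gives $\mathcal R\gtrsim\delta^2$.

*The term $\sqrt L/N$.* Let $k=\max\{10,\lceil(N+1)/\sqrt L\,\rceil\}$. If $kL/m\le c_1$, apply Proposition 1 with $N+1$ rows, the extra row serving as $z$. This gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+2\delta})\le C_0(\sqrt{kL/m}+\sqrt k\,\delta)$$
for an absolute constant $C_0\ge1$. Put $c_2=1/(4C_0)$ and $\delta=c_2/\sqrt k$.

If $kL/m\le\min\{c_1,c_2^2/2500\}$, Lemma 4 gives $\mathcal R\gtrsim1/k$. Otherwise $\mathcal R\gtrsim L/m\gtrsim1/k$. Finally, $1/k\gtrsim\min\{1,\sqrt L/N\}$. $\square$

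*Proof of Corollary 1.* If $N\ge c\sqrt m$, then $\sqrt{\mu_2}/N\le c^{-1}\sqrt{\mu_2/m}\to0$, and Part 1 gives consistency.

Conversely, suppose $N/\sqrt m\to0$ along a subsequence, and take $L=\max\{2,N^2\}=o(m)$ there. In the last argument, $k=10$ and $\delta$ is an absolute constant. Truncate any proposed estimator to $[0,1]$. By the proof of Lemma 4, the average of
$$\mathrm E\big[(\hat h^2-h^2)^2\mathbf 1\{\Sigma\in\mathcal C(L)\}\big]$$
over a fixed distribution of $\theta$ stays bounded away from zero along the subsequence.

By the reverse Fatou lemma, this quantity has positive upper limit for some fixed $\theta$. Choosing $\Sigma_m\in\mathcal C(L)$ accordingly, and $\Sigma_m=I$ off the subsequence, gives a weakly correlated sequence on which the estimator is inconsistent. $\square$

## A comment about the assumptions

The lower bound uses only Gaussian distributions, so it holds for any larger model that contains them. It is a worst-case statement, proved with diffuse long-range correlation and, for the panel term, with $h^2$ near $0.01$. It does not cover additional information such as a known block structure or the exact population LD scores.

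The upper bound uses signed scores, Gaussian predictors and errors, and bounded kurtosis. The last assumption is stronger than the distributed effects condition $m\mathrm E\beta_j^4\to0$. Whether a panel of order $\sqrt m$ suffices under that weaker condition is not settled here. The constants in Section 3 were chosen for the proof and are not meant for data analysis.
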